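# Triplet pseudo-likelihood needs polynomially many genes on balanced species trees, where triplet agreement needs logarithmically many

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** MP-EST and STELAR estimate a species tree from the same data, the frequencies of rooted triplets in the gene trees. The first maximizes a pseudo-likelihood and the second maximizes triplet agreement. Both are statistically consistent under the multi-species coalescent, so consistency cannot tell us which criterion is better.

**Results:** We compare the global optima of the two criteria, given $k$ error-free gene trees on $n$ species. On the balanced species tree whose internal branches all have a fixed length $\ell$, triplet agreement recovers the tree from $O(\log n)$ genes. For pseudo-likelihood we prove that $n^{\gamma}$ genes are necessary and sufficient, up to logarithmic factors, with an explicit exponent $\gamma>0$ for every $\ell$. If $\ell<\ln 2$, pseudo-likelihood misses a constant fraction of all clades, in expectation, for every $k$ up to a constant times $n^{\ell/\ln 2}$. The same holds on Yule trees with speciation rate $\lambda>1$ per coalescent unit, up to a constant times $n^{1/\lambda}$. In both settings triplet agreement misses a vanishing fraction once $k\ge\ln^6 n$. The lower bounds also hold for quartet pseudo-likelihood. Finally, fitting triplet frequencies by any smooth, locally quadratic divergence requires $\Omega(n)$ genes on some trees where agreement requires $O(\log n)$.

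**Conclusions:** On these trees, pseudo-likelihood needs far more data than triplet agreement as $n$ grows, even when the model is correct, the gene trees are exact and the search is exhaustive.

**Keywords:** phylogenomics; multi-species coalescent; pseudo-likelihood; rooted triplets; sample complexity

## Background

Incomplete lineage sorting makes gene trees differ from the species tree. Summary methods account for this by combining gene trees under the multi-species coalescent (MSC) model. Many of them use only the frequencies of rooted triplets or unrooted quartets, and they do so in two main ways. ASTRAL [1] and STELAR [2] seek the topology that agrees with the most quartets or triplets. MP-EST [3] fits a topology and branch lengths by multiplying the likelihoods of all three-taxon subsets. Such pseudo-likelihoods also underlie widely used network methods [4, 5].

Islam et al. [2] compared the two approaches on identical triplet data. They concluded that, in their experiments, agreement was the better optimization criterion. Other studies found that MP-EST is less accurate than ASTRAL on large trees [6] and is sensitive to outlying gene trees [7]. In experiments, however, the effect of the criterion is hard to separate from the effects of heuristic search and gene tree error.

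A theoretical comparison must count the genes that each criterion needs. Shekhar, Roch and Mirarab [8] proved that exact ASTRAL needs $\Theta(f^{-2}\log n)$ genes in the worst case, where $f$ is the shortest branch length and is small. Their upper bound carries over to triplet agreement. Roch [9] showed that the variance of internode distances can be linear in $n$, and noted that this does not bound the number of genes. Gascuel and McKenzie [10] showed that least-squares fitting of ultrametrics tolerates vanishingly little worst-case noise as $n$ grows. We know of no published bound on the number of genes that MP-EST needs as a function of $n$.

We determine this number, up to logarithmic factors, on balanced trees with any fixed internal branch length $\ell$ (Theorem 0.7). With $\alpha=\ell/\ln 2$, it is $n^\gamma$, where

$$
\gamma=\begin{cases}\alpha, & 0<\alpha\le 1,\\ 1, & 1\le\alpha\le 2,\\ 1/(\alpha-1), & \alpha\ge 2.\end{cases}\tag{1}
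$$

On balanced trees with $\ell<\ln2$, and on Yule trees with speciation rate above one, we show that a constant fraction of the clades is lost until the number of genes is polynomial in $n$ (Theorem 0.8). We then extend these lower bounds to quartets (Theorem 0.9). Lastly, we show that other smooth measures of fit need linearly many genes in the worst case (Theorem 0.10).

The lower bounds for pseudo-likelihood have a simple source. In deciding whether two species are sisters, the criterion is governed by the *mean size of the smallest gene tree clade containing them*. Coalescence times have exponential tails, and on the trees above clade sizes grow exponentially with age. The quantity being averaged therefore has a power-law tail, and one deep coalescence can outweigh all the other genes.

## Methods

### Definitions and notation

Let $T$ be a rooted binary species tree on a set $\mathcal X$ of $n$ taxa, with branch lengths in coalescent units. The *stem* of a clade is the branch directly above it. The input consists of $k$ independent rooted gene tree topologies drawn from the MSC, with one lineage per species. Any two lineages in the same population coalesce at rate one.

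We write $ab|c$ for the triplet in which $a$ and $b$ are siblings. Let $\hat q(ab|c)$ be the fraction of gene trees that do **not** display $ab|c$, and let $q(ab|c)$ be its expectation. Put $\theta(t)=\frac23e^{-t}$. If $T$ displays $ab|c$ with internal path length $t$, then

$$q(ab|c)=\theta(t),\qquad q(ac|b)=q(bc|a)=1-\theta(t)/2 .$$

Let $S_g(a,b)$ be the size of the smallest clade of gene tree $g$ that contains $a$ and $b$, and define

$$Y(a,b)=\sum_{x\ne a,b}\hat q(ab|x)=\frac1k\sum_g\big(S_g(a,b)-2\big).$$

The *RF rate* of a binary estimate is the fraction of the $n-2$ nontrivial clades of $T$ that it lacks. The *balanced tree* has $n=2^h$ leaves, each $h$ edges from the root, and all its internal branches have length $\ell$. The letters $\kappa$ and $C$ denote positive constants that may change from line to line. They depend only on fixed model parameters such as $\ell$. "With high probability" means with probability tending to one as $n\to\infty$.

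We use Kingman's bound [11]: any number of lineages in one population fail to coalesce completely within time $t$ with probability at most $3e^{-t}$.

### Problem definition

A *triplet agreement (TA) tree* is a binary tree $T'$ that minimizes the sum of $\hat q(ab|c)$ over the triplets it displays. This is the exact version of the problem solved by STELAR.

A *maximum pseudo-likelihood (MPL) tree* is a binary tree $T'$, with internal branch lengths in $[0,\infty]$, that minimizes

$$\Phi(T')=\sum_{ab|c\text{ in }T'}L\big(t'_{abc};\hat q(ab|c)\big),\qquad L(t;q)=qt-(1-q)\ln(3-2e^{-t}).$$

Here $t'_{abc}$ is the internal path length of the triplet in $T'$, and values at infinity are limits. Up to an additive constant, $\Phi$ is $-1/k$ times the log pseudo-likelihood of [3]. Minimizers exist by compactness. Since $L(0;q)=0$, branches of length zero can be contracted or resolved without changing $\Phi$. Differentiating in $t$ gives

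$$L'(t;q)=\frac{q-\theta(t)}{1-\theta(t)}\le1,\qquad L''(t;q)=\frac{(1-q)\theta(t)}{(1-\theta(t))^2},\qquad 1\le\frac1{1-\theta(t)}\le3.\tag{2}$$

All our results hold however ties between optimal trees are broken.

### A necessary condition for maximum pseudo-likelihood

A *twig* is a pendant subtree of the form $((a,b),c)$ or $((a,b),(c,d))$. Its *cherries* are $ab$ and, in the second case, $cd$. Its *crossed pairs* are $ac$ and, in the second case, $bd$.

**Lemma 0.1** *If an MPL tree contains a twig $Z$, then the minimum of $Y$ over the cherries of $Z$ is at most six times the maximum of $Y$ over its crossed pairs.*

*Proof* Suppose not. For $x\notin Z$, let $D_x$ be the distance in the MPL tree from the root of $Z$ to its most recent common ancestor with $x$. Put $D_x=0$ for $x\in Z$. Because $\Phi$ is finite, triplets of infinite length have $\hat q=0$, and they contribute zero to every sum below. The stems of the cherries are finite, since their $Y$ values are positive.

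*Step 1: the cherries have stems of length zero.* Compared with leaving $Z$ unresolved, a stem of length $s$ above $ab$ adds

$$\sum_{x\ne a,b}\int_{D_x}^{D_x+s}\frac{\hat q(ab|x)-\theta(t)}{1-\theta(t)}\,dt$$

to $\Phi$. Exchange the labels $b$ and $c$. The terms not involving $\hat q$ are unchanged, so by (2) this quantity changes by at most $s(3Y(a,c)-Y(a,b))$. That is negative if $s>0$. The same applies to $cd$, so optimality forces the stems to be zero.

*Step 2: a lower bound on $Y(a,c)$.* Contract all branches of length zero. Now $a,b,c$ are children of one node, whose leaf set is $P=\{x:D_x=0\}$. Put

$$p=|P|,\qquad K=\sum_{x\notin P}\frac{\theta(D_x)}{1-\theta(D_x)} .$$

Creating a cherry $ac$ with an infinitesimal stem cannot decrease $\Phi$. Since $\theta(0)/(1-\theta(0))=2$, equation (2) gives

$$K+2(p-2)\le3Y(a,c).\tag{3}$$

*Step 3: an upper bound on $Y(a,b)$.* For $u\in\{a,b\}$ we claim that

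$$\sum_{v\in P\setminus\{u\}}\ \sum_{x\notin P}\hat q(uv|x)\le(p-1)K+\binom{p-1}2.\tag{4}$$

If $P=\mathcal X$, or if the stem of $P$ is infinite, the left side is zero. Otherwise move $u$ a small distance up that stem. This shortens the triplets $uv|x$ in (4), lengthens the $\binom{p-1}2$ triplets $vv'|u$ inside $P$, and changes nothing else. The derivative of $\Phi$ must be nonnegative, and (2) gives (4).

A tree displaying $av|x$ and $bv|x$ also displays $ab|x$. Hence $\hat q(ab|x)\le\hat q(av|x)+\hat q(bv|x)$, where we set $\hat q(vv|x)=0$. Averaging over $v\in P$ and using (4) gives $\sum_{x\notin P}\hat q(ab|x)\le2K+p-2$. Therefore $Y(a,b)\le2K+2(p-2)\le6Y(a,c)$ by (3), a contradiction. □

Call a twig of $T$ *overruled* if there is a gene tree $g$ such that, for every cherry $uv$ and every crossed pair $u'v'$ of the twig,

$$12\,k\,Y(u',v')+2<S_g(u,v)\le n/2 .\tag{5}$$

By Lemma 0.1, **no MPL tree contains an overruled twig**. The extra factor of two and the bound $n/2$ are needed only for quartets.

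### Deep coalescences

Fix $\ell>0$. Call a twig $Z$ of $T$ *regular* if its internal branches have length at most $\ell$ and its stem has length at least $\ell$. Measure time upward from the root of $Z$. Let $N(t)$ be the number of taxa descended from the population ancestral to $Z$ at time $t$.

A gene *vetoes $Z$ at time $t\ge\ell$* if three conditions hold:

- each crossed pair coalesces before time $\ell$;
- $a$ and $b$ coalesce during $(t,t+\ell)$;
- $S_g(a,b)\ge\kappa_0N(t)$.

In such a gene the crossed pairs have $S_g\le4$, and all cherries have the same value of $S_g$.

**Lemma 0.2** *For a suitable $\kappa_0=\kappa_0(\ell)>0$, a gene vetoes a regular twig at time $t\ge\ell$ with probability at least $\kappa e^{-t}$.*

*Proof* With probability at least $\kappa$, no coalescence occurs inside $Z$ and exactly the crossed pairs coalesce during $[0,\ell)$. The two remaining lineages then stay distinct until time $t$ with probability $e^{\ell-t}$. Condition on such a genealogy up to time $t$.

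For each of the $N(t)$ taxa $x$, consider the event that $a$ and $b$ coalesce before $t+\ell$ in a clade containing $x$. Let $p_0$ be $2/3$ of the probability that three lineages coalesce completely within time $\ell$. The event has probability at least $p_0$, whether or not $x$ already shares a lineage with $a$ or $b$. The fraction of taxa for which it occurs lies in $[0,1]$ and has mean at least $p_0$. This fraction is therefore at least $\kappa_0=p_0/2$ with probability at least $p_0/2$. □

**Lemma 0.3** *Let $Z$ be a regular twig, $t_0=\ell+\ln(40k)$, and $J=\int_0^{t_0}e^{-t}N(t)\,dt$. Suppose that $t_1\ge t_0$ satisfies*

$$N(t_1)\ge110\,kJ/\kappa_0,\qquad N(t_1+\ell)\le n/2 .$$

*Then $Z$ is overruled with probability at least $\kappa e^{t_0-t_1}$.*

*Proof* Let $E_i$ be the event that gene $i$ vetoes $Z$ at time $t_1$ and that the other genes satisfy two conditions. First, in each of them all lineages of $Z$ coalesce by time $t_0$. Second, the sum of $S_g$ over these genes and over the crossed pairs is at most $8kJ$.

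The first condition fails with probability at most $6ke^{-t_0}<1/4$. A crossed pair coalesces at an exponential time $\tau$ of rate one, and then $S_g\le N(\tau)$. Thus $\mathbb E[S_g;\tau\le t_0]\le J$. By Markov's inequality, both conditions hold with probability at least $1/2$. Lemma 0.2 gives $\mathbb P(E_i)\ge\kappa e^{-t_1}$.

The $k$ events $E_i$ are disjoint, so their union has probability at least $\kappa e^{t_0-t_1}$. On $E_i$, each crossed pair has $kY\le8kJ+2$, while $110kJ\le S_{g_i}(a,b)\le n/2$. Since $J\ge2$, condition (5) holds. □

### A sufficient condition on balanced trees

Let $T$ be balanced. An internal node $v$ has leaf set $X_v$, of size $m_v$, and lies $d_v$ edges below the root. A pair of taxa is *at $v$* if $v$ is its most recent common ancestor. Put $\theta_j=\theta(j\ell)$ and

$$\mu_v=\sum_{j=1}^{d_v}m_v2^{j-1}\theta_j,\qquad w_v=m_v+\mu_v .$$

Thus $\mu_v=\sum_{x\notin X_v}q(ab|x)$ for every pair $ab$ at $v$. Call the data *$\eta$-accurate* if $|\hat q-q|\le\eta$ for every triplet and

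$$\sum_{x\notin X_v}|\hat q(ab|x)-q(ab|x)|\le\eta w_v\quad\text{for every }v\text{ and every pair }ab\text{ at }v.\tag{6}$$

We first find stationary branch lengths on the true topology, and then show that they beat every other topology. We describe branch lengths by the distances $\delta(v)$ of the internal nodes from the root.

**Lemma 0.4** *There is $\kappa_1=\kappa_1(\ell)\in(0,1]$ with the following property for all sufficiently small $\rho>0$. If the data are $\eta$-accurate with $\eta\le\kappa_1\rho/h$, then on the topology $T$ there is a point $\delta^*$, with $|\delta^*(v)-\ell d_v|\le\rho$ for all $v$, at which every $\partial\Phi/\partial\delta(v)$ vanishes.*

*Proof* Take $\rho\le\ell/4$ and put $\beta=\rho/h$. Minimize $\Phi$ over the box $|\delta(v)-\ell d_v|\le\beta d_v$. Throughout this box all branches have length at least $\ell/2$.

Suppose that the minimizer has $\delta(v)=(\ell+\beta)d_v$ at a non-root node $v$, and write $m=m_v$. There are $2^jm^3/8$ triplets whose internal path runs from $v$ to its ancestor $j$ edges above. Each has length at least $j(\ell+\beta)$. There are at most $2^{-j}m^3/8$ triplets whose internal path ends at $v$ and starts $j$ edges below. Each has length at most $j(\ell+\beta)$. For $j\le h$, set

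$$s_j=L'\big(j(\ell+\beta);\theta_j\big)=(1+O(\rho))\,j\beta\,\frac{\theta_j}{1-\theta_j}.$$

By (2), $L'$ is nondecreasing in $t$ and is 3-Lipschitz in $q$. Hence

$$\frac{\partial\Phi}{\partial\delta(v)}\ge\frac{m^3}8\Big(\sum_{j=1}^{d_v}2^js_j-\sum_{j=1}^h2^{-j}s_j\Big)-3\eta\Big(\frac{m^2w_v}4+\frac{m^3}8\Big).$$

We have $\theta_j/(1-\theta_j)\le e^{-(j-1)\ell}\theta_1/(1-\theta_1)$, and

$$\sum_{j\ge1}j2^{-j}e^{-(j-1)\ell}=\frac2{(2-e^{-\ell})^2}<2 .$$

For small $\rho$, the second sum in the derivative is therefore at most $(1-\kappa)2s_1$. It follows that the derivative is at least $\kappa\beta m^2\mu_v-C\eta m^2w_v$. Since $\mu_v\ge\theta_1m$, this is positive when $\kappa_1$ is small. Decreasing $\delta(v)$ would then reduce $\Phi$, a contradiction.

On the face $\delta(v)=(\ell-\beta)d_v$, the same calculation with $-\beta$ and reversed inequalities gives a negative derivative. So the minimizer is interior, and the derivatives vanish at all non-root nodes. The derivative at the root also vanishes, because adding a constant to $\delta$ does not change $\Phi$. □

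**Lemma 0.5** *There is $\kappa_2=\kappa_2(\ell)>0$ such that, if the data are $(\kappa_2/h)$-accurate, every MPL tree has the topology of the balanced tree $T$.*

*Proof* Apply Lemma 0.4 with a small constant $\rho$, and put $\kappa_2=\kappa_1\rho$. The constants $\kappa$ and $C$ below do not depend on $\rho$. Let $\Phi^*$ be the value of $\Phi$ at $\delta^*$.

For a three-taxon set $r$ with true topology $ab|c$, let $t_r^*$ be its length under $\delta^*$, and put $\sigma_r=L'(t_r^*;\hat q(ab|c))$. Since $t_r^*$ is within $2\rho$ of the true length, $|\sigma_r|\le3|\hat q-q|+C\rho q$. Thus

$$|\sigma_r|\le C\rho,\qquad\sum_{x\notin X_v}|\sigma_{abx}|\le C\rho w_v\quad\text{for }ab\text{ at }v.\tag{7}$$

Let $T'$ be any binary tree with finite lengths. Let $\delta'(a,b)$ be the distance from its root to the most recent common ancestor of $a$ and $b$. Call $r$ *right* if $T$ and $T'$ agree on it, and *wrong* otherwise. For $r$ with true topology $ab|c$, put

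$$\tau_r=\delta'(a,b)-\tfrac12\big(\delta'(a,c)+\delta'(b,c)\big).$$

This equals $t'_r$ if $r$ is right and $-t'_r/2$ if $r$ is wrong. Define $R_r$ as the term of $r$ in $\Phi(T')$, minus its term in $\Phi^*$, minus $\sigma_r(\tau_r-t_r^*)$. Then

$$\Phi(T')-\Phi^*=\sum_rR_r+\sum_r\sigma_r(\tau_r-t_r^*).\tag{8}$$

*Step 1: the remainders are nonnegative.* True triplets have $\hat q\le3/4$, so $L''(t;\hat q)\ge\theta(t)/4$. With $\varphi(z)=e^{-z}-1+z$, we obtain

$$R_r\ge\tfrac14\theta(t_r^*)\,\varphi(t'_r-t_r^*)\qquad\text{if }r\text{ is right}.\tag{9}$$

If $r$ is wrong, the triplet displayed by $T'$ has $\hat q\ge2/3+\kappa$, so its loss is at least $\kappa t'_r$. Consequently $R_r\ge\frac14\theta(t_r^*)\varphi(-t_r^*)+(\kappa-|\sigma_r|/2)t'_r$. The first term equals $\frac16\big(1-(1+t_r^*)e^{-t_r^*}\big)$, and $t_r^*\ge\ell/2$. For small $\rho$,

$$R_r\ge\kappa(1+t'_r)\qquad\text{if }r\text{ is wrong}.\tag{10}$$

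*Step 2: the linear term.* A true triplet $aa'|b$ is *short at $v$* if $ab$ is at $v$ and $aa'$ is at a child of $v$. Let $V_v$ be the sum of $t'_r$ over the wrong short triplets at $v$. Equivalently, $V_v$ is the sum of $|\delta'(a,b)-\delta'(a',b)|$ over all short triplets at $v$.

Collecting terms by pairs, the last sum in (8) is

$$\sum_v\ \sum_{ab\text{ at }v}\Gamma(a,b)\big(\delta'(a,b)-\delta^*(v)\big),\qquad\Gamma(a,b)=\sum_{x\notin X_v}\sigma_{abx}-\frac12\sum_{x\in X_v\setminus\{a,b\}}\sigma_{abx}.$$

By (7), $|\Gamma(a,b)|\le C\rho w_v$. The sum of $\Gamma$ over the pairs at $v$ is $\partial\Phi/\partial\delta(v)=0$. We may therefore replace $\delta^*(v)$ by the mean $\bar\delta_v$ of $\delta'$ over those pairs. Nodes with $m_v=2$ then contribute nothing.

For $m_v\ge4$, each child of $v$ supplies $m_v^3/32$ short triplets. Choose two independent uniform pairs $ab$ and $\tilde a\tilde b$ at $v$, with $a$ and $\tilde a$ in the first child. Change $a$ to $\tilde a$ directly if they lie in different halves of that child, and otherwise pass through a uniform taxon of the other half. Change $b$ to $\tilde b$ in the same way. This takes at most two moves on each side, and each move uses a uniformly distributed short triplet of that side. Hence $\mathbb E|\delta'(a,b)-\delta'(\tilde a,\tilde b)|\le64V_v/m_v^3$, which gives $\sum_{ab\text{ at }v}|\delta'(a,b)-\bar\delta_v|\le16V_v/m_v$. Thus

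$$\Big|\sum_r\sigma_r(\tau_r-t_r^*)\Big|\le C\rho\sum_v\Big(1+\frac{\mu_v}{m_v}\Big)V_v.\tag{11}$$

*Step 3: the remainders dominate.* By (9) and (10), $\sum_rR_r\ge\kappa\sum_vV_v$. To obtain the factor $\mu_v/m_v$, which can be large, we bring in a fourth taxon.

Let $aa'|b$ be a wrong short triplet at $v$, named so that $T'$ displays $ab|a'$ with length $t'$. For $x\notin X_v$, put

$$z_1=\delta'(a,b)-\delta'(a,x)-t^*_{abx},\qquad z_2=\delta'(a,a')-\delta'(a,x)-t^*_{aa'x}.$$

Then $z_1-z_2=t'+t^*_{aa'b}\ge t'+\ell/2$. So one of the two, say $z$, satisfies $|z|\ge t'/2+\ell/4$. Let $r$ be the corresponding set, $\{a,b,x\}$ or $\{a,a',x\}$.

If $r$ is right, then $z=t'_r-t_r^*$ and $\varphi(z)\ge\kappa|z|$. If $r$ is wrong, then $|z|\le t'_r+t_r^*$, so $\theta(t_r^*)|z|\le1+t'_r$. In either case (9) or (10) gives $R_r\ge\kappa\theta(t_r^*)|z|$. Also $\theta(t_r^*)\ge\kappa q(ab|x)$. Therefore

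$$R_{abx}+R_{a'bx}+R_{aa'x}\ge\kappa\,q(ab|x)\,t' .$$

Divide by $m_v$, and sum over $x\notin X_v$, over the wrong short triplets at $v$, and over $v$. The right side becomes $\kappa\sum_v\mu_vV_v/m_v$.

On the left, consider a true triplet $uu'|x$ with $uu'$ at $v$. The pair $uu'$ plays the role of $ab$ or $a'b$ in at most $m_v/2$ short triplets, each with weight $1/m_v$. It plays the role of $aa'$ in at most $m_v$ short triplets at the parent of $v$, each with weight $1/(2m_v)$. Its total weight is at most one, so $\sum_rR_r\ge\kappa\sum_v\mu_vV_v/m_v$.

For small $\rho$, (8) and (11) now give $\Phi(T')-\Phi^*\ge\frac12\sum_rR_r$. If $T'$ has a different topology from $T$, some $r$ is wrong, and the difference is at least $\kappa$. This uniform gap extends to infinite branch lengths by taking limits. □

### Recovery of clades by triplet agreement

By Hoeffding's inequality, with probability at least $1-1/n$ every triplet satisfies

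$$|\hat q-q|\le\varepsilon,\qquad\text{where }\varepsilon=\sqrt{2\ln n/k}.\tag{12}$$

Suppose that every internal branch has length at least $f$ and that $k>8\ln n/(1-e^{-f})^2$. Then (12) makes every true triplet strictly dominant, so $T$ is the only TA tree. This is the argument of [8]. Yule trees contain very short branches, so we also need a local statement. Its proof is a symmetrization argument in the style of Zykov.

**Lemma 0.6** *Assume (12). Let $W$ be a clade of both $T$ and a TA tree $T'$. Let $Z$ be a child clade of $W$ in $T$, with stem length $f$. If $(1-e^{-f})|Z|>4\varepsilon|W|$, then $Z$ is a clade of $T'$.*

*Proof* For distinct $a,u\in Z$, let $P_{au}$ be the set of taxa outside $Z$ in the smallest clade of $T'$ containing $a$ and $u$. Then $P_{au}\subseteq W$. Let $Q$ be the sum of $|P_{au}|$ over unordered pairs. We must show that $Q=0$.

Choose $a\in Z$ uniformly. Delete the rest of $Z$ from $T'$, and replace the leaf $a$ by the restriction of $T'$ to $Z$. Triplets with zero or three taxa in $Z$ are unchanged. Exactly $Q$ triplets with two taxa in $Z$ change. Each becomes correct and improves the objective by at least $1-e^{-f}-2\varepsilon$.

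For $u\in Z$ and $x,y\notin Z$, the set $\{u,x,y\}$ acquires the former topology of $\{a,x,y\}$, with $u$ in place of $a$. The values of $q$ on such a set do not depend on the choice of $u\in Z$, so the changes in $q$ cancel when summed over $u$ and averaged over $a$. The topology changes only if $x,y\in P_{au}$. The average loss caused by $\hat q-q$ is therefore at most

$$\frac1{|Z|}\sum_{a\in Z}\ \sum_{u\in Z\setminus\{a\}}2\varepsilon\binom{|P_{au}|}2\le\frac{2\varepsilon Q|W|}{|Z|}.$$

The average improvement is at least $Q(1-e^{-f}-4\varepsilon|W|/|Z|)$. Optimality of $T'$ forces $Q=0$. □

## Results

### Results on exact recovery of balanced trees

**Theorem 0.7** *Fix $\ell>0$. Let $T$ be the balanced tree on $n$ taxa, and define $\gamma$ by (1). Given $k\ge1$ true gene trees, each of the following holds with high probability.*

*(a) If $k>8\ln n/(1-e^{-\ell})^2$, then $T$ is the only TA tree.*

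*(b) If $k\le n^\gamma/\ln^6n$, then no MPL tree has the topology of $T$.*

*(c) If $k\ge n^\gamma\ln^6n$, then every MPL tree has the topology of $T$.*

*Proof* Part (a) was shown after (12).

*Part (b).* Put $\nu=\min(\alpha,1)$. Let $M$ be the smallest power of two with $M^\nu\ge k\ln^2n$. Then $M\to\infty$ and $M\le2n/\ln^4n$. Moreover,

$$\frac{kn}{M^{\max(\alpha,1)}\ln n}\to\infty.\tag{13}$$

For $\alpha\le1$, this follows from the bound on $M$. For $\alpha>1$, the ratio is at least $\kappa nk^{1-\alpha}/\ln^{2\alpha+1}n$. This grows polynomially if $\alpha<2$, and is at least $\kappa\ln^{4\alpha-7}n$ if $\alpha\ge2$.

Fix a gene and a clade $W$ of size $M$. The clade contains $M/4$ regular twigs. Let $U$ count those that the gene vetoes at the time of the root of $W$. Lemma 0.2 gives $\mathbb EU\ge\kappa M^{1-\alpha}$.

A veto requires a cherry to remain uncoalesced up to the root of $W$, which has probability at most $CM^{-\alpha}$. Consider a second twig whose smallest common clade with the first has size $m$. There are $m/8$ such twigs. A veto of the second requires its cherry to remain uncoalesced within its own clade of size $m/2$. This event has probability at most $Cm^{-\alpha}$ and is independent of the coalescence time of the first cherry. Summing over powers of two $m\le M$ gives

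$$\mathbb EU^2\le CM^{1-\alpha}\max(1,M^{1-\alpha})\ln n .$$

Hence $\mathbb P(U>0)\ge(\mathbb EU)^2/\mathbb EU^2\ge\kappa M^{1-\max(\alpha,1)}/\ln n$. The variable $U$ depends only on the genealogy in $W$ and its stem, so the $kn/M$ choices of gene and clade are independent. By (13), some veto occurs with high probability.

Let $g_I$ be the first gene with such a veto, and let $Z$ be the first twig it vetoes. It remains to control the other genes. For a fixed pair in any twig, $\mathbb P(S_g>m)\le Cm^{-\alpha}$, and so $\mathbb ES_g^\nu\le C\ln n$.

For each $i$, apply the same selection rule with gene $i$ omitted, choosing a fixed twig if there is no veto. The selected twig is independent of gene $i$, and it equals $Z$ whenever $I$ exists and $I\ne i$. Thus, for each crossed pair of $Z$,

$$\mathbb E\Big[\sum_{i\ne I}S_{g_i}^\nu;\ I\text{ exists}\Big]\le Ck\ln n=o(M^\nu).$$

Since $(\sum S_{g_i})^\nu\le\sum S_{g_i}^\nu$, the crossed pairs satisfy $kY/M\to0$ in probability. The cherries satisfy $\kappa_0M\le S_{g_I}\le M\le n/2$. So $Z$ is overruled with high probability.

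*Part (c).* Put $\eta=\kappa_2/h$. By Lemma 0.5, it suffices to prove that the data are $\eta$-accurate with high probability. By Bernstein's inequality and a union bound, with high probability every triplet satisfies

$$|\hat q-q|\le C\Big(\sqrt{q\ln n/k}+\frac{\ln n}k\Big)\le\frac{\eta q}2+\xi,\qquad\xi=\frac{C\ln^2n}k .$$

The right side is at most $\eta$ for large $n$, so only (6) remains.

If $\alpha\le2$, then $w_v\ge\kappa n^{1-\gamma}$ for all $v$. This is immediate if $\gamma=1$ or if $v$ is the root. Otherwise it follows by counting the $n/2$ taxa across the root, each of which has $q\ge\frac23n^{-\alpha}$. Hence $n\xi\le\eta w_v/2$ for large $n$, and (6) follows.

If $\alpha>2$, let $j_0$ be the largest integer with $2^{j_0}\le\eta/(4\xi)$. Then $2^{j_0}\ge\kappa k/\ln^3n$. Consider the event that, for some gene and some $v$, the lineages of $X_v$ fail to coalesce completely within time $j_0\ell$ above $v$. By Kingman's bound, its probability is at most

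$$3nk\,2^{-\alpha j_0}\le Cnk^{1-\alpha}\ln^{3\alpha}n\le C\ln^{6-3\alpha}n\to0 .$$

Outside this event, taxa that join more than $j_0$ edges above $v$ have $\hat q(ab|x)=0$. Their contribution to (6) is at most $Cm_v2^{-(\alpha-1)j_0}\le\eta m_v/4$. The other taxa number at most $2^{j_0}m_v$, and they contribute at most $\eta\mu_v/2+\eta m_v/4$. This proves (6). □

### Results on the RF rate for balanced and Yule trees

A *Yule tree* with rate $\lambda$ starts from two species. Each species splits at rate $\lambda$ per coalescent unit, and the tree is observed just before the number of species reaches $n+1$. For Yule trees, expectations are taken over both the species tree and the genes.

**Theorem 0.8** *Let $T$ be either the balanced tree with fixed $\ell<\ln2$ or a Yule tree with fixed $\lambda>1$. Put $\zeta=\ell/\ln2$ in the first case and $\zeta=1/\lambda$ in the second.*

*(a) There is $\kappa>0$ such that, whenever $1\le k\le\kappa n^\zeta$, the expected RF rate of the MPL tree is at least $\kappa$.*

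*(b) If $k\ge\ln^6n$, the expected RF rate of the TA tree tends to zero as $n\to\infty$.*

*Proof* For (a), it suffices to find $\kappa n$ disjoint overruled twigs in expectation. Each of them costs every MPL tree at least one clade.

*Balanced trees.* Each of the $n/4$ twigs has $\min(n,2e^{t/\alpha})\le N(t)\le4e^{t/\alpha}$. Since $\alpha<1$, the quantity $J$ in Lemma 0.3 satisfies $kJ\le Ck^{1/\alpha}$. The hypotheses of that lemma hold if $t_1-t_0$ is a large constant and $k\le\kappa n^\alpha$ with $\kappa$ small. This proves (a). Part (b) follows from Theorem 0.7(a).

*Yule trees.* We use a circular form of the coalescent point process [12]. Arrange the taxa in uniformly random order on a circle. Give the gaps independent exponential marks $H_0,\dots,H_{n-1}$ of rate $\lambda$, and close each gap at the age given by its mark. While $i\ge2$ blocks of taxa remain, a uniformly random pair merges after an exponential time of rate $i\lambda$. This is the Yule tree read backward in time.

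For (a), condition on $H_1<H_2<1$ and $H_0,H_3\in(2,3)$. This event has constant probability, and it makes the three taxa between gaps $0$ and $3$ a regular twig with $\ell=1$. On either side of the twig, the run of marks below $t+1$ has expected length at most $Ce^{\lambda t}$. Hence $\mathbb EN(t)\le Ce^{\lambda t}$. Since $\lambda>1$, we get $\mathbb E[kJ]\le Ck^\lambda$.

By Markov's inequality, there is an integer $s\le Ck^\lambda$ such that $110kJ/\kappa_0\le s$ with probability at least $3/4$. We have $N(t_1)\ge s$ unless one of the $s$ marks after $H_3$ exceeds $t_1$. That has probability at most $se^{-\lambda t_1}$, which is at most $1/4$ when $t_1-t_0$ is a large constant. Finally, if $k\le\kappa n^{1/\lambda}$ with $\kappa$ small, then $s\le n-4$, and $N(t_1+1)\le n/2$ with probability at least $3/4$.

Thus Lemma 0.3 applies with conditional probability at least $1/4$. Each of the $n$ positions on the circle therefore carries an overruled twig with probability at least $\kappa$. Distinct three-taxon clades are disjoint, so (a) follows.

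For (b), call a nontrivial clade $Z$, with stem length $f$ and parent $W$, *bad* if $1-e^{-f}\le2\sqrt\varepsilon$ or $|Z|\le2\sqrt\varepsilon\,|W|$. Assume (12), and apply Lemma 0.6 from the root downward. Every missing clade is then contained in a bad clade, so at most $\sum_{Z\text{ bad}}|Z|$ clades are missing.

When $i$ blocks remain, the block of a given taxon takes part in the next merger with probability $2/i$. The total size of all clades with at least two taxa therefore has expectation at most $2n\ln n$. A newly formed block other than the root survives for an exponential time of rate $2\lambda$, independently of its size. So clades that are bad for the first reason contribute at most $C\sqrt\varepsilon\,n\ln n$ in expectation. Those that are bad for the second reason contribute at most $4\sqrt\varepsilon\sum_W|W|$, which obeys the same bound.

The expected RF rate is at most $C\sqrt\varepsilon\ln n+1/n$. This tends to zero when $k\ge\ln^6n$. □

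### Results on quartet pseudo-likelihood

Under the MSC, a species tree quartet with internal length $t$ is displayed with probability $1-\theta(t)$ [13]. A *quartet MPL tree* is an unrooted binary tree, with internal lengths in $[0,\infty]$, that minimizes the sum of $L(t';\hat q(ab|xy))$ over its quartets. This is the objective of SNaQ [5] when no hybridization is allowed.

**Theorem 0.9** *Theorems 0.7(b) and 0.8(a) also hold for quartet MPL trees, with unrooted topologies and splits in place of rooted topologies and clades.*

*Proof* It suffices to show that no quartet MPL tree contains an overruled twig. Put $Y_4(a,b)=\sum_{\{x,y\}}\hat q(ab|xy)$. A gene tree fails to display $ab|xy$ if exactly one of $x,y$ lies in the smallest clade containing $a$ and $b$. It displays $ab|xy$ if neither does. Its contribution to $kY_4(a,b)$ therefore lies between $(S_g-2)(n-S_g)$ and $(S_g-2)n$. By (5), every cherry of an overruled twig has a value of $Y_4$ more than six times that of every crossed pair.

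Suppose that an optimal tree contains the twig. We follow the three steps of Lemma 0.1.

First, let $s$ and $s'$ be the stem lengths of the cherries. Exchanging $b$ and $c$ changes the objective by at most

$$s\big(3Y_4(a,c)-Y_4(a,b)\big)+s'\big(3Y_4(b,d)-Y_4(c,d)\big).$$

The second term is absent for a three-taxon twig. The quartet $ab|cd$, of length $s+s'$, is counted once in each term. So the stems have length zero.

Second, contract all zero branches. The leaves $a,b,c$ are now adjacent to one node, whose removal divides the taxa into parts. Let $B$ count the pairs in $\mathcal X\setminus\{a,b\}$ whose members lie in different parts. The count is the same for $\mathcal X\setminus\{a,c\}$. For $x,y$ in one part $P$, let $D_{xy}$ be the distance from the node to the path between $x$ and $y$. Put

$$K_P=\sum_{\{x,y\}\subseteq P}\frac{\theta(D_{xy})}{1-\theta(D_{xy})},\qquad K=\sum_PK_P .$$

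Creating an infinitesimal cherry $ac$ gives $K+2B\le3Y_4(a,c)$.

Third, fix a part $P$ with $|P|\ge2$, and put $p=n-|P|$. Move $u\in\{a,b\}$ slightly along the edge toward $P$. For $x,y\in P$ and $v,v'\notin P\cup\{u\}$, this shortens $uv|xy$ and lengthens $vv'|ux$. No other quartet changes. Hence

$$\sum_{v\notin P\cup\{u\}}\ \sum_{\{x,y\}\subseteq P}\hat q(uv|xy)\le(p-1)K_P+|P|\binom{p-1}2 .$$

If the edge is infinite, the left side is zero and the bound still holds. The quartets $av|xy$ and $bv|xy$ together imply $ab|xy$. Averaging over $v\notin P$ as before gives $\sum_{\{x,y\}\subseteq P}\hat q(ab|xy)\le2K_P+|P|(p-2)$. The terms $|P|(p-2)$ sum to at most $2B$. Thus $Y_4(a,b)\le2K+3B\le6Y_4(a,c)$, a contradiction. □

### Results on other measures of fit

Pseudo-likelihood minimizes the total Kullback–Leibler divergence between observed and fitted triplet distributions. One might hope to keep the fitted branch lengths and change the divergence.

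Let $\Psi(\hat p,p)\in[0,\infty]$ be defined on pairs of distributions over three topologies, and be invariant under relabelling the topologies. Call $\Psi$ a *smooth divergence* if:

- it is lower semicontinuous and vanishes exactly when $\hat p=p$;
- it is finite and twice continuously differentiable in the interior;
- its Hessian in $p$ is positive definite at interior points with $\hat p=p$.

Examples are the Kullback–Leibler, Pearson, squared Hellinger and squared Euclidean divergences. A *$\Psi$-fit* minimizes the sum of $\Psi$ over all three-taxon sets, among binary trees with internal lengths in $[0,\infty]$.

**Theorem 0.10** *Fix $f>0$. For all large even $n$ there is a species tree on $n$ taxa, with every internal branch of length at least $f$, that has the following property. For every fixed smooth divergence $\Psi$, if $k\to\infty$ and $k=o(n)$, then with high probability no $\Psi$-fit has the true topology.*

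*Proof* Write $n=2m+2$. Take $T=((A,(b,c)),O)$, where $A$ and $O$ are subtrees on $m$ taxa each. The stems of $\{b,c\}$ and $A\cup\{b,c\}$ have length $f$. All other internal branches have length $3\ln n$. By Kingman's bound, with high probability every gene tree contains $A$ and $O$ as pendant subtrees.

Fix $a\in A$ and $o\in O$. Let $x$ and $y$ be the observed frequency vectors on $\{a,b,o\}$ and $\{a,c,o\}$. On the event above, each vector is shared by $m^2$ three-taxon sets. Both have mean $\pi(f)$, where $\pi(t)=(1-\theta(t),\theta(t)/2,\theta(t)/2)$. The true topology must fit them with a common length, so its loss is at least

$$m^2\min_t\big[\Psi(x,\pi(t))+\Psi(y,\pi(t))\big].\tag{14}$$

Let $t_x$ and $t_y$ minimize the two terms separately. As $x,y\to\pi(f)$, lower semicontinuity and compactness force $t_x$, $t_y$ and the minimizer in (14) to converge to $f$.

Suppose that $t_x\ge t_y$, the other case being symmetric. The false topology $(((A,b),c),O)$ can realize both lengths. Give infinite length to the stems and internal branches of $A$ and $O$. Every set with at least two taxa in $A$, or at least two in $O$, is then fitted exactly. Only the $2m$ sets containing both $b$ and $c$ remain, and with high probability each has bounded loss. The false topology therefore has loss at most

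$$m^2\big[\Psi(x,\pi(t_x))+\Psi(y,\pi(t_y))\big]+Cm .$$

Near $(\pi(f),f)$, the second derivative of $\Psi(x,\pi(t))$ in $t$ is bounded below by a positive constant. So (14) exceeds this loss by at least $\kappa m^2(t_x-t_y)^2-Cm$.

By the implicit function theorem, $t_x$ is continuously differentiable in $x$ near $\pi(f)$. Its derivative is nonzero, because $t_{\pi(t)}=t$. The gene tree distribution on $\{a,b,c,o\}$ does not depend on $n$, and every combination of topologies on $\{a,b,o\}$ and $\{a,c,o\}$ has positive probability. The delta method now shows that $\sqrt k\,(t_x-t_y)$ converges to a normal variable with positive variance. Since $m/k\to\infty$, the false topology has smaller loss with high probability. □

On the same trees, the argument after (12) shows that triplet agreement needs only $O(\log n)$ genes.

## Discussion and Conclusions

Islam et al. [2] found experimentally that triplet agreement is a better criterion than triplet pseudo-likelihood. We have proved a strong form of this statement for large balanced trees and for rapidly radiating Yule trees. On balanced trees the gap is between logarithmically and polynomially many genes, for every fixed branch length. When $\ell<\ln2$, pseudo-likelihood passes from a constant RF rate to exact recovery within a polylogarithmic factor of $n^{\ell/\ln2}$ genes.

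The two criteria treat distant taxa differently. Once a clade is fixed, triplet agreement resolves it using only the triplets inside it. Pseudo-likelihood also lets every outside taxon influence the resolution through the fitted branch lengths, so one deep coalescence is counted once for each taxon it passes. This bears on the question, raised in [2], of how to add branch lengths to STELAR. By Theorem 0.10, replacing its objective with a smooth fit to all triplet frequencies would give up the logarithmic guarantee. Estimating the lengths after choosing the topology keeps it.

Our results concern global optima and true gene trees. They do not cover the constrained search space of STELAR, the search heuristics of MP-EST, or networks with hybridization. The constants are not optimized, so the bounds do not predict error rates on the small datasets studied in [2]. Two questions remain open. One is whether the exponent $1/\lambda$ is sharp on Yule trees. The other is whether polylogarithmically many genes give pseudo-likelihood a vanishing RF rate when $\ell>\ln2$ or $\lambda<1$.
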